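# THE TWO-METER LEDGER: AN UPLIFT CEILING BELOW FANO'S AND A SHARPER AUDIT FOR VERIFIER FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The verifier-bit ledger bounds the gain from verifier feedback over a decoy baseline by $\min\{\sqrt{B/2},\sqrt{1-e^{-B}}\}$, where $B$ is the mutual information between the transcript and the hidden answer. The generalized Fano inequality is sharper, but both bounds ignore the transcript entropy $H$, which is what the ledger's audit actually controls. We prove a ceiling that uses both quantities. The gain is always at most $\sqrt{BH/(2\ln2)}$. Given the baseline success rate $q$, our ceiling strictly improves Fano's inequality whenever $H<\ln(1/q)$. For deterministic verifiers this is the whole range in which Fano's inequality limits success, and the improvement factor is unbounded. Throughout this range, mixtures of two symmetric channels attain at least 94% of the ceiling. We prove that they are exactly optimal for deterministic verifiers at every budget, and for noisy verifiers when $H/q$ is small, sufficiently large, or equal to $k\ln k$ for an integer $k$. The resulting audit needs no new measurements, fires whenever the original metered audit does, and reduces its worst-case budget error from order $n^{-1/4}$ to $n^{-1/2}$.

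## 1 INTRODUCTION

A model that revises its answers in response to a verifier learns something about the hidden tests. Anonymous (2026) measures the value of this information against a *ghost* run, in which the verifier reads a decoy specification. With true success $S$, ghost success $q$, and information budget $B$, the main theorem of that paper states

$$|S-q|\le c_0(B):=\min\Big\{\sqrt{B/2},\ \sqrt{1-e^{-B}}\Big\}.\tag{1}$$

Tightness at intermediate budgets is left open there.

One improvement is already available. Data processing gives the generalized Fano inequality

$$\mathrm{kl}(S\,\|\,q)\le B,\tag{2}$$

where $\mathrm{kl}$ is binary relative entropy. It implies (1), and it is the best comparison of two arbitrary laws at divergence $B$. We therefore take (2) as the bound to beat.

The true and ghost laws are not arbitrary: one is a joint law and the other is the product of its marginals. Moreover, the auditor knows something about one marginal, because a predictor's cross-entropy bounds the transcript entropy $H$. The original audit uses this only through $B\le H$. We ask how much uplift is possible when both $B$ and $H$ are limited.

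Our main result is a Fano inequality with two meters (Theorem 1). When $H\ge2q\ln2$ and $S\ge q$, it reads

$$w\,\mathrm{kl}\Big(\frac Sw\,\Big\|\,\frac qw\Big)\le B,\qquad\text{where } w\ln\frac wq=H.$$

Inequality (2) has $w=1$, and any $w<1$ is stronger. Explicit protocols come within 6% of the new ceiling (Proposition 1). We determine the exact ceiling under entropy alone (Theorem 2), which settles the tightness question for deterministic verifiers, and the exact two-meter ceiling in four regimes (Theorem 3). Theorem 4 gives the audit.

## 2 RELATED WORK

**Fano and change of measure.** Gerchinovitz et al. (2020) treat (2) for bounded scores, and Bongole et al. (2026) give interactive versions. Liu et al. (2026) derive change-of-measure bounds by data processing and show that this method is optimal given one divergence and the reference probability. Their relative-entropy bound is the dual form of (2). Eliminating $q$ from (2) gives the sharp Pinsker curve (Fedotov et al., 2003). We go below these bounds by also using the entropy of a marginal.

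**Dependence and entropy.** Prelov (2007) relates mutual information to the variation distance from independence. Two results are closest to ours. Hall (2013) gives the tight relation for a pair of binary variables, which is Theorem 1(a) for such a pair with $H$ replaced by $\ln2$. Harremoës & Topsøe (2001) bound entropy below in terms of collision probability, and we use their bound in Theorem 2. Similar piecewise-linear bounds for guessing appear in Feder & Merhav (1994).

**Pricing feedback.** Description length and mutual information control overfitting in adaptive data analysis (Dwork et al., 2015; Russo & Zou, 2016). Yueksel (2026) finds the exact information cost of verification for a specified prior and task, as a list rate–distortion function. Our bounds depend on the prior and the grader only through three numbers.

## 3 SETUP: TWO METERS AND THE GHOST BASELINE

We use the model of Anonymous (2026). An input $x$ comes with a hidden specification $y^\star$, and the policy has an independent seed $U$. A fixed number of adaptive rounds produces a transcript $\tau$ in a finite set. The output is determined by $(x,U,\tau)$, so its score is a function $F(x,U,\tau,y^\star)\in[0,1]$. Logarithms are natural.

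**Definition 1 (Success, ghost, and meters).** Let $\tau'$ be drawn from the law of $\tau$ given $(x,U)$, conditionally independently of $y^\star$. Set

$$S:=\mathbb E F(x,U,\tau,y^\star),\qquad q:=\mathbb E F(x,U,\tau',y^\star),\qquad \Delta:=S-q,$$
$$B:=I(\tau;y^\star\mid x,U),\qquad H:=H(\tau\mid x,U).$$

Here $q$ and $B$ are the ledger's $q_{\rm ghost}$ and $B_I$. We have $B\le H$, with equality for deterministic verifiers. If $H=0$ or $q\in\{0,1\}$ then $\Delta=0$, so we exclude these cases.

For $t>0$ and $\kappa\ge1$ define

$$\psi_t(\kappa):=\kappa\ln\Big(1+\frac{e^t-1}{\kappa}\Big)-t=\int_0^{e^t-1}\frac z{1+z}\cdot\frac{\kappa-1}{\kappa+z}\,dz.\tag{3}$$

Let $\eta$ be the piecewise-linear function on $(0,1]$ with $\eta(1/k)=\ln k$ for every integer $k\ge1$. By convexity, $\eta(p)\ge\ln(1/p)$ and

$$\eta(p)=\max_{k\ge1}(\alpha_k-\beta_kp),\qquad \beta_k:=k(k+1)\ln(1+1/k),\qquad\alpha_k:=\ln k+\beta_k/k.$$

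We set $\mathrm{kl}(a\|b)=\infty$ for $a>1$.

## 4 THE TWO-METER UPLIFT CEILING

**Theorem 1 (Two-meter ceiling).** *Every protocol satisfies the following.*

(a) *With $w=H/\ln2$,*

$$B\ge w\,\mathrm{kl}\Big(\frac12+\frac{|\Delta|}w\,\Big\|\,\frac12\Big),\qquad\text{and hence}\qquad|\Delta|\le\sqrt{\frac{BH}{2\ln2}}.$$

(b) *If $H\ge2q\ln2$ and $S\ge q$, let $w\ge2q$ solve $w\ln(w/q)=H$. Then*

$$B\ge w\,\mathrm{kl}\Big(\frac Sw\,\Big\|\,\frac qw\Big).$$

(c) *Use* (a) *when $H\le2q\ln2$ and* (b) *otherwise. If $H<\ln(1/q)$ and $S>q$, the resulting lower bound on $B$ strictly exceeds $\mathrm{kl}(S\|q)$.*

*Proof sketch.* For (a), we reveal the transcript one bit at a time and bound each step using a $2\times2$ table. For (b), we decompose the mutual information in two ways, by transcript and by specification. We average the two bounds with weights $\ln(w/q):1$. At these weights each transcript's contribution is covered by its own share of the entropy. Appendix B gives the full proof. □

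The number $w$ acts as the fraction of instances on which the verifier can afford to speak. Fano's inequality lets the budget be spread over all instances. Low entropy forces it onto fewer of them, where it has diminishing returns.

Let $C$ be the largest uplift allowed by the bound selected in (c). By the duality in Appendix A,

$$C(q,H,B)=\inf_{t>0}\frac1t\Big(B+\frac{H}{\kappa\ln\kappa}\,\psi_t(\kappa)\Big),\qquad\kappa\ln\kappa=\max\{H/q,\ 2\ln2\}.$$

The parameter $\kappa$ plays the role of an alphabet size, so we round it to build a protocol. Let $k\ge1$ be the integer with $k\ln k\le H/q<(k+1)\ln(k+1)$. Let $J\in\{k,k+1\}$ be random with $\mathbb E[J\ln J]=H/q$, and set

$$C^\star(q,H,B):=\inf_{t>0}\frac{B+q\,\mathbb E\psi_t(J)}t.$$

**Proposition 1 (Tightness at every budget).** *For all $0\le B\le H\le\eta(q)$, some one-round protocol has exactly these values of $(q,H,B)$ and uplift $C^\star$. If $k=1$ or $H/q=k\ln k$, then $C^\star=C$. For every $k\ge2$,*

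$$C^\star\ge\Big(1-\frac2{(\sqrt k+\sqrt{k-1})^4}\Big)C\ge0.94\,C.$$

*Proof sketch.* On some inputs the verifier is silent. On the others it sends the answer through a symmetric channel with $k$ or $k+1$ symbols. Formula (3) controls the rounding loss. See Appendix C. □

In several regimes these protocols are exactly optimal. We begin with the case in which only entropy is limited.

**Theorem 2 (Exact entropy ceiling).** *Every protocol satisfies*

$$S\le\bar S(q,H):=\min\Big\{1,\ \inf_{j\ge1}\frac{H+\beta_jq}{\alpha_j}\Big\}.$$

*For every $q$ and $H$, a deterministic verifier with ghost success $q$ and entropy $\min\{H,\eta(q)\}$ attains $\bar S(q,H)$.*

*Proof sketch.* A transcript of probability $Q_i$ contributes at least $Q_i$ times as much to ghost success as to true success. This reduces the claim to a truncated form of the Harremoës–Topsøe inequality. See Appendix D. □

In particular, when $B\le2\min\{q,1-q\}\ln2$, the best deterministic verifier gains exactly $B/(2\ln2)$. As $B\to0$, inequality (2) allows about $\sqrt{2q(1-q)B}$. The square-root behavior in (1) thus requires a noisy verifier.

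**Theorem 3 (Exact two-meter ceiling).** *There is an absolute constant $k_0$ with the following property. For $0\le B\le H\le\eta(q)$, the maximum uplift over protocols with parameters $(q,H,B)$ equals $C^\star$ in each of these cases:*

1. *$B=H$;*
2. *$H/q\le2\ln2$;*
3. *$H/q=k\ln k$ for an integer $k$;*
4. *$H/q\ge k_0\ln k_0$.*

*Proof sketch.* The first three cases follow from the results above. For the fourth, we count the transcripts of probability about $1/k$. The count is an integer, so it is at most $k$ or at least $k+1$. Each alternative permits a correction to the proof of Theorem 1(b) that removes the rounding loss. See Appendix E. □

The table compares the ceilings on $\Delta$. Every entry in the last column is attained.

| $q$ | $H$ | $B$ | Ledger (1) | Fano (2) | Theorem 1 |
|---|---|---|---|---|---|
| 0.5 | 0.1 | 0.1 | 0.224 | 0.220 | 0.072 |
| 0.5 | 0.1 | 0.01 | 0.071 | 0.071 | 0.027 |
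| 0.1 | $0.4\ln4$ | $0.4\ln4$ | 0.527 | 0.420 | 0.300 |
| 0.01 | $0.1\ln10$ | $0.1\ln10$ | 0.339 | 0.123 | 0.090 |

**On novelty.** Data processing, the Gibbs variational principle, and the tightness of Fano's inequality for symmetric channels are classical. The special consequence $|\Delta|\le H/(2\ln2)$ also follows by combining Harremoës & Topsøe (2001) with the collision bound in the proof of Proposition 2 of Anonymous (2026). Our contributions are the joint dependence on $B$ and $H$, the exact dependence on $q$ in Theorem 2, and the optimality results of Theorem 3.

## 5 A SHARPER EXECUTABLE AUDIT

We keep the sampling model of Anonymous (2026). The estimates $\widehat S$ and $\widehat q$ average $n_e$ true and $n_g$ ghost episodes, and imperfect decoys bias $\widehat q$ by at most $\Delta_p$. The estimate $\widehat H$, called $\widehat B$ there, is the mean log loss on $n_b$ episodes of a frozen predictor of $\tau$ given $(x,U)$. Its loss per episode lies in $[0,\Lambda]$, and all episodes are independent.

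The null $\mathbf H_0$ states that any unlogged input to the policy is independent of $y^\star$ given $(x,U,\tau)$. Ghost episodes re-key these inputs too. Under $\mathbf H_0$, averaging over them gives the same function $F$ in both arms, so Section 4 applies. Put

$$e_S:=\sqrt{\frac{\ln(3/\delta)}{2n_e}},\qquad e_q:=\sqrt{\frac{\ln(3/\delta)}{2n_g}}+\Delta_p,\qquad e_H:=\Lambda\sqrt{\frac{\ln(3/\delta)}{2n_b}}.$$

**Theorem 4 (Audit test).** *Reject $\mathbf H_0$ when*

$$\widehat S-e_S>\bar S\big(\min\{1,\widehat q+e_q\},\ \widehat H+e_H\big).$$

(a) *The false-alarm probability is at most $\delta$.*

(b) *The test rejects whenever either metered test in Theorem 2 of Anonymous (2026) does. It also rejects whenever*

$$\widehat S-\widehat q-\frac{\widehat H}{2\ln2}>e_S+e_q+\frac{e_H}{2\ln2}.$$

(c) *Let $\Delta_p=0$, and let $(S,q,H')$ be the means of the three estimates. If $S>\bar S(q,H')$, the power tends to one as the samples grow. If $q\le S\le\bar S(q,H')$ and $H'\le\eta(q)$, some honest protocol and predictor have the same three means.*

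*Proof.* Cross-entropy is at least $H$. Three applications of Hoeffding's inequality therefore give $S\ge\widehat S-e_S$, $q\le\widehat q+e_q$, and $H\le\widehat H+e_H$ with probability at least $1-\delta$. Since $\bar S$ is nondecreasing in both arguments, Theorem 2 gives (a).

The stronger of the two earlier tests rejects when $\widehat S-e_S>\widehat q+e_q+c_0(\widehat H+e_H)$. Because $\bar S$ is attained, (1) gives $\bar S(q,H)\le q+c_0(H)$. The term $j=1$ gives $\bar S(q,H)\le q+H/(2\ln2)$. This proves (b).

The first claim of (c) follows from the law of large numbers and upper semicontinuity of $\bar S$. For the second, use the protocols of Appendix C with their exact predictors. As their noise varies, $q$ and $H$ stay fixed while $S$ covers $[q,\bar S]$. □

The original additive threshold has budget error $\sqrt{e_H/2}$, of order $n_b^{-1/4}$. Part (b) replaces it by $e_H/(2\ln2)$ at every budget. Part (c) shows that, for $H'\le\eta(q)$, no ceiling based on the same three means can be lower.

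## 6 LIMITATIONS

We do not determine the exact ceiling when $B<H$, $2\le k<k_0$, and $H/q\ne k\ln k$. There it lies between $C^\star$ and $C$, which differ by at most 6%. We have not computed $k_0$. For $H>\eta(q)$ we claim no improvement on Fano's upper bound on success, so high-entropy free text remains outside the audit's reach. Tightness is over all tasks, and a particular task may admit a lower ceiling. Likewise, the per-instance form of (1) uses the full distribution of divergences, and we do not claim to dominate it. The audit inherits the original assumptions on decoys and independence.

## 7 CONCLUSION

Transcript entropy limits uplift in a way that mutual information alone does not capture. Using both gives a ceiling below Fano's inequality that is exact in four regimes and within 6% between them. Since the metered audit already bounds entropy, it can use the sharper ceiling on its existing data.

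## A PRELIMINARIES

**Contexts.** A *context* is a value of $(x,U)$. Each of $S,q,B,H$ is the average of its values in the contexts. It therefore suffices to prove a linear inequality among them in one context, provided its coefficients do not depend on the context.

In a fixed context write $Y=y^\star$, and let $Q_i>0$ be the probability of transcript $i$. We may assume $F\in\{0,1\}$. Indeed, adjoining an independent uniform variable $V$ to $Y$ and using the score $\mathbf 1\{V\le F\}$ changes none of the four quantities. Put

$$a_i:=\mathbb EF(i,Y),\qquad r_i:=Q_ia_i,\qquad s_i:=\Pr(\tau=i,\ F(i,Y)=1),\qquad M_i:=\ln(1/Q_i).$$

Then $q=\sum r_i$, $S=\sum s_i$, $H=\sum Q_iM_i$, and $s_i\le\min\{a_i,Q_i\}$.

**Binary divergence.** For $r,v>0$ and $\epsilon\ge0$ let

$$D(\epsilon;r,v):=(r+v)\,\mathrm{kl}\Big(\frac{r+\epsilon}{r+v}\,\Big\|\,\frac r{r+v}\Big).$$

Legendre duality for the Bernoulli law and Taylor's formula give, respectively,

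$$D(\epsilon;r,v)=\sup_{t>0}\{t\epsilon-r\,\psi_t(1+v/r)\},\tag{4}$$

$$D(\epsilon;r,v)=\int_0^\epsilon(\epsilon-z)\Big(\frac1{r+z}+\frac1{v-z}\Big)dz\qquad(\epsilon\le v).\tag{5}$$

By (3), $\psi_t(1)=0$ and $\psi_t'(\kappa)=\int_0^{e^t-1}z(\kappa+z)^{-2}dz$. Thus $\psi_t$ is increasing and concave, and $\kappa^2\psi_t'(\kappa)$ is increasing. We write $h$ for binary entropy.

## B PROOF OF THEOREM 1

### B.1 Part (a)

**Lemma 1 (Binary entropy).** *If $u=2\sqrt{p(1-p)}$, then $h(p)/\ln2\ge2u^2/(1+u)$.*

*Proof.* Put $z=(1-2p)^2=1-u^2$. On $[0,1]$ we have the expansions

$$1-\frac{h(p)}{\ln2}=\sum_{n\ge1}d_nz^n,\qquad 1-\frac{2u^2}{1+u}=1-\frac{2[(1-z)-(1-z)^{3/2}]}z=\sum_{n\ge1}c_nz^n,$$

where $d_n=1/(2n(2n-1)\ln2)$, $c_1=3/4$, and

$$\frac{c_{n+1}}{c_n}=\frac{2n-1}{2(n+2)}\le\frac{n(2n-1)}{(n+1)(2n+1)}=\frac{d_{n+1}}{d_n}.$$

Setting $z=1$ shows that both sequences sum to one. Since $c_n/d_n$ is nonincreasing, $c_n-d_n$ is nonnegative up to some index $n_0$ and nonpositive afterwards. Hence $\sum(c_n-d_n)z^n\ge z^{n_0}\sum(c_n-d_n)=0$. □

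**Lemma 2 (One bit).** *For a binary variable $b$, any variable $Y$, and $t>0$,*

$$t\,\mathrm{TV}(P_{Yb},P_YP_b)\le I(Y;b)+\frac{H(b)}{2\ln2}\,\psi_t(2).$$

*Proof.* Let $p=\Pr(b=1)$ and $E=\{\Pr(b=1\mid Y)>p\}$. The total variation equals $2\gamma$, where $\gamma=\mathrm{Cov}(\mathbf 1_E,b)$. We may assume $\gamma>0$.

For $0\le z\le\gamma$, consider the $2\times2$ table with the marginals of $(\mathbf 1_E,b)$ and covariance $z$. Let $\iota(z)$ be its mutual information. Then $\iota(0)=\iota'(0)=0$, and $I(Y;b)\ge\iota(\gamma)$ by data processing. For $z<\gamma$, $\iota''(z)$ is the sum of the reciprocals of the four cells.

In this table write $\Pr(E\mid b=1)=(1+\xi)/2$ and $\Pr(E\mid b=0)=(1-\xi')/2$. With $u$ as in Lemma 1, $(\xi+\xi')/2=4z/u^2$. Cauchy–Schwarz gives

$$\iota''(z)=\frac4{p(1-\xi^2)}+\frac4{(1-p)(1-\xi'^2)}\ge\frac{4\big(p^{-1/2}+(1-p)^{-1/2}\big)^2}{2-\xi^2-\xi'^2}\ge\frac{8(1+u)}{u^2\big(1-(4z/u^2)^2\big)}.$$

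Put $w=h(p)/\ln2$. Lemma 1 gives $w\ge2u^2/(1+u)\ge u^2$, so

$$\iota''(z)\ge\frac{16}{w\big(1-(4z/w)^2\big)}=\frac{d^2}{dz^2}D(2z;w/2,w/2).$$

Integrating twice gives $I(Y;b)\ge D(2\gamma;w/2,w/2)$. Now apply (4). □

Fix a context and encode $\tau$ injectively as bits $b_1,\dots,b_n$. Let $P^{(l)}$ be the law in which $(Y,b_{1:l})$ has its true distribution and the remaining bits are drawn from their law given $b_{1:l}$ alone. Then $P^{(0)}$ is the ghost law and $P^{(n)}$ is the true law. Also,

$$\mathrm{TV}(P^{(l)},P^{(l-1)})=\mathbb E\,\mathrm{TV}\big(P_{Yb_l\mid b_{<l}},\ P_{Y\mid b_{<l}}P_{b_l\mid b_{<l}}\big).$$

Apply Lemma 2 conditionally on $b_{<l}$ and sum over $l$. The triangle inequality and the chain rules for information and entropy give

$$t|\Delta|\le B+\frac H{2\ln2}\,\psi_t(2).$$

This inequality averages over contexts, and (4) then gives the first claim of (a). The second follows from $\mathrm{kl}(\frac12+z\|\frac12)\ge2z^2$. □

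### B.2 Part (b)

**Lemma 3 (Two decompositions).** *Fix a context and $\theta\in(0,1)$. Call $i$ active if $s_i>r_i$. Set $v_i=0$ for inactive $i$, and for active $i$ define*

$$\frac1{v_i}:=\frac{1-\theta}{Q_i(1-a_i)}+\frac\theta{a_i(1-Q_i)}.$$

*Then for all $t>0$ and $\kappa\ge1$,*

$$t\Delta-B\le q\,\psi_t(\kappa)+\psi_t'(\kappa)\sum_i\big(v_i-(\kappa-1)r_i\big).$$

*Proof.* For active $i$ put $\epsilon_i=s_i-r_i$. Both $a_i$ and $Q_i$ lie in $(0,1)$, because $a_iQ_i<s_i\le\min\{a_i,Q_i\}$.

First condition on the transcript. Data processing gives

$$B=\sum_iQ_i\,\mathrm{KL}(P_{Y\mid i}\|P_Y)\ge\sum_{\rm active}Q_i\,\mathrm{kl}(s_i/Q_i\|a_i)=\sum_{\rm active}D\big(\epsilon_i;r_i,Q_i(1-a_i)\big).\tag{6}$$

Next condition on $Y=y$, and let $P_y$ be the transcript law. Choose $t_i\ge0$, with $t_i=0$ for inactive $i$. The Gibbs variational principle gives the first inequality below. The second uses $1+\sum z_i\le\prod(1+z_i)$ for $z_i\ge0$.

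$$\begin{aligned}\mathrm{KL}(P_y\|Q)&\ge\sum_it_iP_y(i)F(i,y)-\ln\Big(1+\sum_iQ_i(e^{t_i}-1)F(i,y)\Big)\\&\ge\sum_iF(i,y)\Big[t_iP_y(i)-\ln\big(1+Q_i(e^{t_i}-1)\big)\Big].\end{aligned}$$

Average over $y$, then optimize each $t_i$ separately:

$$B\ge\sum_{\rm active}a_i\,\mathrm{kl}(s_i/a_i\|Q_i)=\sum_{\rm active}D\big(\epsilon_i;r_i,a_i(1-Q_i)\big).\tag{7}$$

For $0<z<\epsilon_i$, the map $\xi\mapsto\xi/(1-z\xi)$ is convex on $[0,1/z)$. Therefore

$$\frac{1-\theta}{Q_i(1-a_i)-z}+\frac\theta{a_i(1-Q_i)-z}\ge\frac1{v_i-z}.$$

Average (6) and (7) with weights $1-\theta$ and $\theta$. By (5), we get $B\ge\sum_{\rm active}D(\epsilon_i;r_i,v_i)$. Since $\Delta\le\sum_{\rm active}\epsilon_i$, (4) gives

$$t\Delta-B\le\sum_{i:\,r_i>0}r_i\,\psi_t(1+v_i/r_i),$$

where inactive terms vanish. Bounding the concave function $\psi_t$ by its tangent at $\kappa$ finishes the proof. □

**Lemma 4 (Charging transcripts).** *Let $\kappa>1$, $L=\ln\kappa$, and $\rho>0$, and suppose $N:=\rho(\kappa-1)-L\ge0$. Define*

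$$\Phi(M,m):=\sqrt{Lm}+\sqrt{\frac{\rho(N+m)}{e^M-1}}-L-\rho.$$

*In a fixed context, suppose numbers $m_i\ge0$ satisfy $\Phi(M_i,m_i)\ge0$ whenever $Q_i<1$. Then*

$$t\Delta-B\le q\,\psi_t(\kappa)+\frac{\psi_t'(\kappa)}{L+\rho}\Big(\sum_iQ_im_i-q\kappa L\Big).$$

*Proof.* Use Lemma 3 with $\theta=\rho/(L+\rho)$. For active $i$, note that $a_i(1-Q_i)/(e^{M_i}-1)=r_i$. Cauchy–Schwarz and the hypothesis give

$$\frac{L+\rho}{v_i}(Q_im_i+Nr_i)=\Big(\frac L{Q_i(1-a_i)}+\frac\rho{a_i(1-Q_i)}\Big)\Big(m_iQ_i(1-a_i)+\frac{N+m_i}{e^{M_i}-1}\,a_i(1-Q_i)\Big)\ge(L+\rho)^2.$$

Thus $(L+\rho)v_i\le Q_im_i+Nr_i$, which also holds for inactive $i$. Since $N-(L+\rho)(\kappa-1)=-\kappa L$, this rearranges to

$$(L+\rho)\big(v_i-(\kappa-1)r_i\big)\le Q_im_i-r_i\kappa L.$$

Sum over $i$ and substitute in Lemma 3. □

**Lemma 5 (Entropy covers the charge).** *If $\rho=1$ and $\kappa\ge2$, then $\Phi(M,M)\ge0$ for all $M>0$.*

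*Proof.* Put $z=\sqrt{LM}-L>-L$, so that $M=L+2z+z^2/L$. The claim is immediate if $z\ge1$. Otherwise it says $e^L-1-L+M\ge(1-z)^2(e^M-1)$. Add $(1-z)^2$ to both sides, divide by $e^L$, and take logarithms. With $c=(1+1/L)e^{-L}$, the claim becomes

$$\ln(1+cz^2)\ge z^2/L+2z+2\ln(1-z).\tag{8}$$

Suppose $0\le z<1$. The right side is at most $(1/L-1)z^2$, which settles $L\ge1$. For $\ln2\le L<1$ we have $1/L-1<0.45$ and $c>2/e$. By concavity, the left side is at least $z^2\ln(1+2/e)\ge0.55z^2$.

Suppose $z=-u$ with $0<u\le L$, and divide (8) by $u^2$. The left side decreases in $u$. The right side equals $1/L-2\int_0^1\frac{s\,ds}{1+us}$, which increases in $u$. So it suffices to check $u=L$. There (8) reads $1+L(L+1)e^{-L}\ge(1+L)^2e^{-L}$, which is $e^L\ge1+L$. □

Apply Lemma 4 with $\rho=1$ and $m_i=M_i$. For every $\kappa\ge2$, in every context,

$$t\Delta-B\le q\,\psi_t(\kappa)+\frac{\psi_t'(\kappa)}{1+\ln\kappa}\,(H-q\kappa\ln\kappa).$$

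Average over contexts, then take $\kappa=w/q$, so that the last term vanishes. By (4), $B\ge D(\Delta;q,w-q)$, which is (b). □

### B.3 Part (c)

Fano's bound is $D(\Delta;q,1-q)$, and ours has the form $D(\Delta;r,v)$. By (5), it suffices to show $r\le q$ and $v<1-q$.

In (b), $r=q$ and $v=w-q$, and $H<\ln(1/q)$ forces $w<1$. In (a), $r=v=H/(2\ln2)\le q$. If $q<1/2$, this gives $v<1-q$. If $q\ge1/2$, use $H<\ln(1/q)\le\eta(q)=2(1-q)\ln2$. □

## C PROOF OF PROPOSITION 1

**Construction.** We have $\alpha_j-\beta_j/J\le\ln J$ for every $j$, with equality for $j=k$. Multiplying by $qJ$ and averaging gives

$$q\,\mathbb EJ=\min_j\frac{H+\beta_jq}{\alpha_j}.\tag{9}$$

Hence $q\,\mathbb EJ\le1$ when $H\le\eta(q)$, with equality when $H=\eta(q)$.

Let the input be $j\in\{k,k+1\}$ with probability $qj\Pr(J=j)$. With the remaining probability, the feedback is constant and the score is zero. On input $j$, the specification is uniform on $j$ values. The verifier reports it with probability $\pi_j=e^s/(e^s+j-1)$, where $s\in[0,\infty]$, and otherwise reports a uniformly random wrong value. The policy outputs the report and scores one if it is correct.

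The ghost success is $q$, and the entropy is $q\,\mathbb E[J\ln J]=H$. As $s$ runs from $0$ to $\infty$, the budget moves continuously from $0$ to $H$, and success moves continuously from $q$ to $q\,\mathbb EJ$. Choose $s$ so that the budget is $B$.

On input $j$ the information is $\mathrm{kl}(\pi_j\|1/j)\ge t(\pi_j-1/j)-\psi_t(j)/j$, with equality at $t=s$. Averaging gives $\Delta\le(B+q\,\mathbb E\psi_t(J))/t$, again with equality at $t=s$. For $s=0$ and $s=\infty$, equality holds in the limit, since $\psi_t(j)/t$ tends to $0$ and $j-1$ respectively. Thus $\Delta=C^\star$.

**Rounding loss.** If $k=1$, then $q\Pr(J=2)=H/(2\ln2)$, so $C^\star=C$. If $H/q=k\ln k$, then $J=\kappa$, so again $C^\star=C$.

Let $k\ge2$ and write $\kappa=k+\vartheta$ with $0<\vartheta<1$. Put

$$\lambda:=(k+1)\ln(k+1)-k\ln k,\qquad\Gamma:=(\sqrt k+\sqrt{k-1})^2.$$

The second derivative of $\kappa\ln\kappa$ is at most $1/k$ on $[k,k+1]$. Therefore $\Pr(J=k+1)\ge\vartheta-\vartheta(1-\vartheta)/(2k\lambda)$.

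Fix $z\ge0$, and let $g(\kappa)=(\kappa-1)/(\kappa+z)$. Direct computation gives

$$\sigma:=g(k+1)-g(k)=\frac{1+z}{(k+z)(k+1+z)},\qquad g(\kappa)=g(k)+\sigma\Big(\vartheta+\frac{\vartheta(1-\vartheta)}{\kappa+z}\Big).$$

Consequently,

$$1-\frac{\mathbb Eg(J)}{g(\kappa)}\le\frac{\vartheta(1-\vartheta)}{\kappa-1}\Big(\sigma+\frac{\sigma(\kappa+z)}{2k\lambda}\Big).$$

The right side is at most $2/\Gamma^2$, by the following bounds:

- $\frac{\kappa-1}{\vartheta(1-\vartheta)}=\frac{k-1}\vartheta+\frac k{1-\vartheta}\ge\Gamma$;
- $\frac1\sigma=2k-1+(1+z)+\frac{k(k-1)}{1+z}\ge\Gamma$;
- $\sigma(\kappa+z)\le1$;
- $2k\lambda\ge2k(1+\ln k)\ge4k-2\ge\Gamma$.

Integrating in (3) gives $\mathbb E\psi_t(J)\ge(1-2/\Gamma^2)\psi_t(\kappa)$, and hence $C^\star\ge(1-2/\Gamma^2)C$. Finally, $2/\Gamma^2\le2/(1+\sqrt2)^4<0.06$. □

## D PROOF OF THEOREM 2

We use the following theorem of Harremoës & Topsøe (2001): *every finite probability vector $P$ satisfies $H(P)\ge\alpha_j-\beta_j\sum_iP_i^2$ for all $j\ge1$.* Equivalently, $H(P)\ge\eta(\sum_iP_i^2)$.

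Fix $j$ and a context. Since $r_i\ge Q_is_i$ and $0\le s_i\le Q_i$,

$$\alpha_jS-\beta_jq\le\sum_is_i(\alpha_j-\beta_jQ_i)\le\sum_iQ_i(\alpha_j-\beta_jQ_i)_+.$$

We show that the last sum is at most $H$. Let $\omega$ be the total probability of the transcripts with a positive summand, and assume $\omega>0$. Let $p=\sum Q_i^2/\omega^2$, summed over those transcripts. The sum in question equals $\omega(\alpha_j-\beta_j\omega p)\le\omega\,\eta(\omega p)$. The grouping rule and the cited theorem give $H\ge h(\omega)+\omega\,\eta(p)$. This settles $\omega=1$.

For $\omega<1$, put $f(p)=\eta(p)+\ln p$. It remains to prove

$$f(\omega p)-f(p)\le\frac{1-\omega}\omega\ln\frac1{1-\omega}.\tag{10}$$

We have $0\le f\le\ln2$. On $[1/(l+1),1/l]$, the derivative of $f$ with respect to $\ln(1/p)$ is $\beta_lp-1\le2\ln2-1<\ln2$. So the left side of (10) is at most $\min\{1,\ln(1/\omega)\}\ln2$.

If $\omega\ge1/2$, then $(1-\omega)/\omega\ge\ln(1/\omega)$ and $\ln\frac1{1-\omega}\ge\ln2$, so (10) holds. If $\omega\le1/2$, concavity gives $(1-\omega)\ln\frac1{1-\omega}\ge\omega\ln2$, so (10) holds again.

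Averaging over contexts gives $\alpha_jS-\beta_jq\le H$ for every $j$. By (9), the construction of Appendix C with $s=\infty$ and entropy $\min\{H,\eta(q)\}$ attains $\bar S(q,H)$. □

## E PROOF OF THEOREM 3

Proposition 1 attains $C^\star$, so only the upper bound is needed. In case 1, that construction with $s=\infty$ has success $\bar S(q,H)$, which is optimal by Theorem 2. In cases 2 and 3, $C^\star=C$ and Theorem 1 applies.

For case 4, fix $t>0$. With $\lambda$ as in Appendix C, put $\mu=(\psi_t(k+1)-\psi_t(k))/\lambda$. We show that for all sufficiently large $k$, uniformly in $t$, every context satisfies

$$t\Delta-B\le q\,\psi_t(j)+\mu\,(H-qj\ln j).\tag{11}$$

The right side is the same for $j=k$ and $j=k+1$, so we may choose $j$ separately in each context. Its average over contexts is $q\,\mathbb E\psi_t(J)$, so (11) gives $\Delta\le C^\star$.

**Parameters.** Put $\rho_j=\psi_t'(j)/\mu-\ln j$. The monotonicity properties in Appendix A give

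$$\psi_t'(k)\ge\mu\lambda\ge\psi_t'(k+1)\ge(1+1/k)^{-2}\psi_t'(k).$$

Also $1+\ln k<\lambda<1+\ln(k+1)$. Therefore

$$\rho_k\ge1\ge\rho_{k+1},\qquad|\rho_j-1|=O\big((\ln k)/k\big)\ \text{ uniformly in }t.$$

Call $i$ *central* if $1/(2k)\le Q_i\le2/k$, and let $n$ be the number of central transcripts. Choose $j=k$ if $n\le k$, and $j=k+1$ otherwise. We apply Lemma 4 with $\kappa=j$ and $\rho=\rho_j$. Then $\psi_t'(j)/(L+\rho)=\mu$. For large $k$ we also have $|\rho-1|\le1/2$ and $N\ge0$.

**Charges.** Set $\chi_i=1-1/(jQ_i)$ for central $i$, and $\chi_i=1$ otherwise. By the choice of $j$,

$$(1-\rho)\sum_iQ_i\chi_i=(1-\rho)(1-n/j)\le0.$$

There is one exception. If some $Q_i>1/2$, that transcript is not central for $k\ge5$, and we redefine its $\chi_i$ so that $\sum Q_i\chi_i=0$. It then satisfies $|\chi_i|\le(1-Q_i)/Q_i$.

In all cases $|\chi_i|\le\min\{1,2M_i\}$. Thus the charges $m_i:=M_i+(1-\rho)\chi_i$ are nonnegative and satisfy $\sum Q_im_i\le H$. Lemma 4 gives (11) once we check $\Phi(M_i,m_i)\ge0$ for $Q_i<1$. Drop the index $i$ and write $d=M-L$.

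**Central transcripts.** For $k\ge5$ we have $|d|\le1$, and $m=L+u(d)$ with $u(d)=d+(1-\rho)(1-e^d)$. Hence

$$\Phi=\sqrt{L(L+u(d))}-L+\sqrt{\frac{\rho\,(\rho(j-1)+u(d))}{je^d-1}}-\rho.$$

At $d=0$ this expression vanishes, and its derivative in $d$ is $\rho/2-\rho/2=0$. As $k\to\infty$ it converges in $C^2[-1,1]$, uniformly in $t$ and the choice of $j$, to

$$\varphi(d):=d/2+e^{-d/2}-1.$$

Since $\varphi''\ge e^{-1/2}/4$ on $[-1,1]$, the expression is convex there for large $k$, and hence nonnegative.

**Other transcripts.** For $k\ge5$ these have $|d|\ge\ln2-\ln(1+1/k)>1/2$, and $|m-M|\le|1-\rho|$. Suppose $\Phi<0$ along some sequence of examples with $k\to\infty$. Pass to a subsequence on which $d\to d_\infty\in[-\infty,\infty]$.

- If $d_\infty$ is finite, then $\Phi\to\varphi(d_\infty)$, which is positive because $d_\infty\ne0$.
- If $d_\infty=+\infty$, then $\sqrt{Lm}-L\to\infty$, so $\Phi\to\infty$.
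- If $d_\infty=-\infty$, then eventually $m\le L$, so $\sqrt{Lm}-L\ge m-L\ge d-1$. The second square root in $\Phi$ is at least $\sqrt{\rho N/(je^d)}\ge e^{-d/2}/2$ for large $k$. Again $\Phi\to\infty$.

Each case contradicts $\Phi<0$. So (11) holds for all $k$ beyond an absolute constant $k_0$. □
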